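# Optimality of checkpoints for certifying Wiedemann's Krylov sequence from its iterates: lower bounds for black box matrices over finite fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A Prover who computes the Krylov sequence $U^TA^iV$, $0\le i\le\delta$, of an $n\times n$ matrix can certify it by saving some of the iterates $A^iV$ as checkpoints. We show that, for black box matrices over any finite field, no other way of summarizing the iterates is asymptotically better.

Suppose that the Prover retains $S$ field elements, computed arbitrarily from the iterates, and that Prover and Verifier afterwards make $Q$ products by $A$ or $A^T$ in total. Then $S\ge\lfloor (m-1)/Q\rfloor(n-17m)$ for every $m\le\delta$. The Verifier may be computationally unbounded, and the verification may use private coins and any number of rounds. For $Q=o(\delta)$ and $\delta=o(n)$, the optimal $S$ is thus $(1+o(1))n\delta/Q$. For $\delta=2n$ we get $SQ=\Omega(n^2)$, which all the Krylov sequence certificates of Dumas, Kaltofen and Thomé attain. For Provers who begin with $o(n^{1/3})$ arbitrary products, and $Q=o(\delta)$, we obtain the same trade-off within a factor $2+o(1)$.

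## 1 Introduction

Let $\mathbb F$ be a finite field with $q$ elements, and let $A\in\mathbb F^{n\times n}$ be given as a black box. A *product* is one call to the box. It returns $Ax$ (a right product) or $y^TA$ (a left product). Wiedemann's algorithm [16] spends most of its time on the products that generate the sequence $U^TA^iV$. A *Prover*, Peggy, performs this computation and wants to convince a *Verifier*, Victor, of its result.

Dumas, Kaltofen and Thomé [4] gave a range of protocols for this task. At one end, Peggy keeps about $\sqrt n$ iterates as checkpoints and has no further work. At the other, she keeps a constant number of them and Victor runs in essentially linear time for sparse $A$, but her work is multiplied by a constant. With Villard [5], the same authors later obtained a linear time Verifier, for which Peggy solves a linear system after the challenge. The checkpoint certificate is still the best non-interactive one that we know of without cryptographic assumptions (see [3, §3.5]).

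These protocols share one feature. Let $S$ be the number of field elements that Peggy retains once the sequence is computed, and $Q$ the number of products that the two parties make afterwards. In each case $SQ=O(n^2)$. We prove that this cannot be improved as long as Peggy derives what she retains from the iterates alone (Theorem 1). For sequences of length $o(n)$ we also determine the leading constant. For short sequences, we show that a moderate number of other preliminary products does not help her (Theorem 2).

On the one hand, lower bounds on the number of products are known for problems without a Prover, see for instance [14, 2]. The usual way to remove a Prover is to repeat the verification and try all certificates [11]. Here it cannot give more than $SQ\log q=\Omega(n)$, because $n$ products reveal $A$.

On the other hand, there are lower bounds for certifying other iterations. The closest is that of Freitag and Komargodski [8]. They show that a generic Verifier who receives $k$ group elements as a proof of $T$ modular squarings needs parallel time $\Omega(T/(k+1))$, unless he can factor the modulus. Mahmoody, Smith and Wu [12] treat delay functions relative to a random oracle. We place no restriction on the form of the certificate or on Victor's computations. Such generality matters: the recent non-interactive proofs of Williams and Xi [17] add codes and integrality tests to checkpoints in order to get past the limits of low-degree methods.

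The main idea is to break one linear relation among the equalities $AV_i=V_{i+1}$ without Victor noticing. With a random oracle one would choose a step that he rarely queries. This fails for a matrix, since one left product gives him an equation on every step. We show instead that he can only exploit relations within $Q$ steps of a vector that he is able to guess, and that each such vector costs almost $n$ elements of memory.

Several tools are borrowed. Fixing the guessable values comes from Impagliazzo and Rudich [10], from presampling [15, 1], and from density-restoring partitions [9]. Restrictions of linear maps by both rows and columns appear in [6]. The second moment computation in Section 4 is that of the leftover hash lemma [13].

Our complexity model counts only products and retained field elements. All other computation, and all communication during the verification, is free.

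Section 2 defines the model and Section 3 gives the upper bound. Section 4 gives a criterion under which part of the matrix can be changed unnoticed. Sections 5 and 6 derive the two lower bounds from it. Section 7 applies them to the known certificates and states what is not covered.

## 2 Wiedemann's Krylov sequence and its certification

Fix nonzero vectors $U,V\in\mathbb F^n$ and integers $\delta,Q\ge1$. The *iterates* are $V_i=A^iV$. The *result* to be certified is either the *sequence* $s[i]=U^TV_i$, $0\le i\le\delta$, or the *power* $V_\delta$.

**Definition 1.** An *$(S,Q)$-protocol* has two phases.

1. Peggy works alone with the black box. She ends with a string $\sigma\in\mathbb F^S$ that begins with her claimed result, and forgets everything else.
2. Victor receives the claim and interacts with Peggy in any way. When she is honest, they make at most $Q$ products in total.

Both parties may be randomized. For every $A$, Victor must accept with probability at least $7/8$ when Peggy is honest. For every $A$, every false claim and every Prover, he must accept with probability at most $1/2$.

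The Prover is *plain* if $\sigma$ depends only on $V_0,\dots,V_\delta$ and on her coins.

A non-interactive certificate is the case where Peggy sends $\sigma$ and leaves. In [4] Victor chooses $U$ and $V$, but the sequence is certified for every choice, so we treat them as inputs. Table 1 compares the known protocols with our bound.

| Certificate | Retained elements $S$ | Later products $Q$ |
|---|---|---|
| [4, §3], a checkpoint every $K$ steps | $O(n^2/K)$ | $O(K)$ |
| [4, §4], for fixed $\ell\ge2$ | $O(n^{1+1/\ell})$ | $O(n^{1-1/\ell})$ |
| [4, §5] and [5, §4] | $O(n)$ | $O(n)$ |
| Any protocol with a plain Prover (§7) | $\Omega(n^2/Q)$ | $Q$ |

*Table 1: Memory and products for $\delta=2n$. The upper bounds are for fields large enough to meet the error requirements.*

For the lower bounds we merge the two parties of the second phase into one algorithm, the *checker*. Given $\sigma$, it simulates Victor and the honest Peggy, and rejects if they attempt more than $Q$ products. By padding, it makes exactly $Q$. On an arbitrary pair $(A,\sigma)$ the simulated Peggy is one particular Prover. Hence the checker accepts with probability at most $1/2$ whenever the claim in $\sigma$ is false for $A$.

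## 3 An $n\delta/Q$ certificate

The following rearrangement of [4, §3] provides the constant to be matched.

**Lemma 1.** *The sequence and the power have a non-interactive, perfectly complete $(S,Q)$-protocol with a plain Prover and $S=n\lceil\delta/Q\rceil+\delta+1$.*

*Proof.* Choose $0=i_0<\dots<i_c=\delta$ with $c=\lceil\delta/Q\rceil$ and gaps at most $Q$. Peggy sends the sequence and $W_j=V_{i_j}$ for $1\le j\le c$. Put $W_0=V$.

Victor samples $r\in\mathbb F^c$ and runs $Q$ steps of $x\leftarrow Ax$ from $x=0$. For $0\le j<c$, he adds $r_jW_j$ to $x$ when exactly $i_{j+1}-i_j$ steps remain. At each stage he compares $U^Tx$ with the corresponding combination of claimed terms. At the end he compares $x$ with $\sum_jr_jW_{j+1}$.

All comparisons are linear in $r$, and for the $j$-th unit vector they recompute the $j$-th segment. So correct data always pass, and incorrect data pass with probability at most $1/q$. ∎

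## 4 Forgetting part of the matrix

### 4.1 Partial matrices

For subspaces $R,L\subseteq\mathbb F^n$, define the *partial matrix*
$$[A_0;R,L]=\{A:\ Ax=A_0x\text{ for }x\in R,\quad y^TA=y^TA_0\text{ for }y\in L\}.$$
The following facts are immediate in bases that extend bases of $R$ and $L$.

- It has $q^{(n-\dim R)(n-\dim L)}$ elements.
- Values prescribed linearly on $R$ and on $L$ come from a matrix exactly when they give the same $y^TAx$ for all $x\in R$, $y\in L$.
- If two partial matrices meet, their intersection is a partial matrix whose spaces are the sums of theirs.
- If $A$ is uniform in it and $y\notin L$, then $y^TA$ is uniform among the rows that agree with $y^TA_0$ on $R$. The transposed statement holds for $x\notin R$.

A *transcript* $\tau$ is a list of $|\tau|$ products with their answers. We also write $\tau$ for the partial matrix that it defines, and $X_\tau,Y_\tau$ for its right and left spaces.

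For $D=[A_0;R,L]$, let $a(D)$ be the largest $a\le\delta$ such that $A^iV\in R$ for all $i<a$. This number and the vectors $V,\dots,A^aV$ are the same for all $A\in D$. Define $b(D)$ likewise from $A^T$, $U$ and $L$. We say that $D$ *leaves the result open* if no claim is correct for more than half of its matrices.

**Lemma 2.** *If $a(D)+b(D)<\delta$, then $D$ leaves the sequence open. If moreover $n>\dim R+\dim L+2\delta$, it leaves the power open.*

*Proof.* Let $A$ be uniform in $D$. The vectors $x=A^aV\notin R$ and $y=(A^T)^bU\notin L$ are fixed. So $s[a+b+1]=y^TAx$ is uniform in $\mathbb F$.

For the power, reveal $V_{a+1},\dots,V_\delta$ in turn. While the current iterate is outside the span of $R$ and the earlier iterates, the next is uniform in an affine space of dimension $n-\dim L$. It then lies in the span of $R$, the preceding iterates and the claimed vector with probability at most $q^{-\delta}$. So the claim is correct with probability at most $\delta q^{-\delta}\le1/2$. ∎

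### 4.2 Levels of knowledge

Given a distribution on $A$, we can fix Peggy's first-phase coins so that the average acceptance probability remains at least $7/8$. We assume that this has been done. Our distributions have the following form: draw $\omega$ from a finite probability space $\Omega$, then draw $A$ uniformly from a partial matrix
$$\Lambda(\omega)=[A_\omega;R_\omega,L_\omega]$$
on which Peggy's string has a constant value $\sigma(\omega)$. Thus $\Lambda(\omega)$ represents what she knows.

We treat two cases together, with two counters on transcripts.

- In the *one-sided* case, every $L_\omega$ is zero. Then $\alpha(\tau)$ counts the right products, $\beta(\tau)$ counts the left products, and $T=Q$.
- In the *two-sided* case, $\alpha(\tau)=\beta(\tau)=|\tau|$ and $T=2Q$.

In both cases $\alpha(\tau)+\beta(\tau)<T$ whenever $|\tau|<Q$.

**Definition 2.** A *layering* consists of a set of *kept* elements of $\Omega$ and $T$ successively finer partitions of this set, into *cells* of levels $1,\dots,T$. Each cell $Z$ has two subspaces $R_Z,L_Z$, and each kept $\omega$ has a partial matrix $\Lambda'(\omega)=[A_\omega;R'_\omega,L'_\omega]$.

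Write $R_t(\omega),L_t(\omega)$ for the spaces of the level $t$ cell of $\omega$. Put $R_0=L_0=0$ and $\Lambda_t(\omega)=[A_\omega;R_t(\omega),L_t(\omega)]$. We require:

1. $\sigma$ and $\Lambda_{t-1}$ are constant on each cell of level $t$;
2. $R_1(\omega)\subseteq\dots\subseteq R_T(\omega)\subseteq R'_\omega\subseteq R_\omega$, and likewise on the left;
3. $\Lambda'(\omega)$ leaves the result open.

So a cell knows its own spaces, and it knows the action of $A$ on the spaces of the previous level. For kept $\omega$, call $(\omega,\tau)$ *tame* if
$$X_\tau\cap R_\omega\subseteq R_{\alpha(\tau)}(\omega)\quad\text{and}\quad Y_\tau\cap L_\omega\subseteq L_{\alpha(\tau)}(\omega).$$

**Definition 3.** Fix the coins of the checker, $D\in\{\Lambda,\Lambda'\}$, $0\le j<Q$ and $1\le t\le T$. Draw $\omega$. If it is kept, let $Z$ be its level $t$ cell, and let $\tau$ record the first $j$ products of the checker on $\sigma(\omega)$ and a uniform $A\in D(\omega)$.

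If the next product is $y^TA$, let $g$ be the linear form $x\mapsto y^TA_\omega x$ on $R_Z$. If it is $Ax$, let $g$ be the form $y\mapsto y^TA_\omega x$ on $L_Z$.

A *guesser* sees $(Z,\tau,g)$ and names a side and a vector. It *wins* if $\omega$ is kept, $(\omega,\tau)$ is tame, $\alpha(\tau)<t$, and the vector lies in $R_\omega\setminus R_Z$ or in $L_\omega\setminus L_Z$, according to the side. The layering is *$\varepsilon$-hiding* if, for all these choices, every guesser wins with probability at most $\varepsilon$.

### 4.3 Soundness excludes a hiding layering

**Lemma 3.** *Suppose that $Q$ and all $\dim R_\omega$, $\dim L_\omega$ are at most $P$, and let $\varepsilon=q^{-5P-10}$. In an $\varepsilon$-hiding layering, the probability of not being kept exceeds $1/4$.*

*Proof.* Suppose that this probability is $\rho\le1/4$. Consider the event that $\omega$ is kept and the checker accepts $\sigma(\omega)$. Its probability is at least $7/8-\rho$ when $A$ is uniform in $\Lambda(\omega)$. By condition 3 and soundness, it is at most $\frac34(1-\rho)$ when $A$ is uniform in $\Lambda'(\omega)$. The difference is at least $1/16$. We show that it is smaller than $1/16$ for every fixing of the checker's coins.

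*Hybrids.* To *answer by* a partial matrix $D$ after a transcript $\tau$ means to answer with a uniform matrix of $D\cap\tau$. Fix $D\in\{\Lambda,\Lambda'\}$. In experiment $H_j$, the first $j$ products are answered by $D(\omega)$. Each later product, made after a transcript $\tau$, is answered by $\Lambda_{T-\beta(\tau)}(\omega)$. This is well defined because $D\subseteq\Lambda_T\subseteq\Lambda_{T-1}\subseteq\cdots$.

Experiment $H_Q$ is the run on a uniform $A\in D(\omega)$, and $H_0$ does not depend on $D$. It therefore suffices to compare $H_j$ with $H_{j+1}$.

*Tameness.* In $H_Q$ the empty transcript is tame. Suppose that tameness is first lost at the product following $\tau$, say a right product $Ax$. Then $X_\tau+\mathbb Fx$ contains a vector of $R_\omega\setminus R_t(\omega)$, where $t=\alpha(\tau)+1$. A guesser who picks a uniform vector in this space finds one with probability at least $q^{-Q}$. Left products are symmetric in the two-sided case, and cannot destroy tameness in the one-sided case. Summing over $|\tau|$ and $t$, tameness is ever lost with probability at most
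$$QTq^Q\varepsilon.\tag{1}$$

*One step.* Let $\tau$ be the transcript of length $j$. The pair $(\omega,\tau)$ has the same law in $H_j$, $H_{j+1}$ and $H_Q$. It determines whether tameness holds before and after the next product. At the cost (1), we consider only pairs for which both hold.

Put $t=T-\beta(\tau)>\alpha(\tau)$, and let $Z$ be the level $t$ cell. Write $R^\omega,L^\omega$ for the spaces of $D(\omega)$. Suppose that the next product is $y^TA$. By tameness,
$$y\in L^\omega+Y_\tau\iff y\in L_Z+Y_\tau .$$
If these memberships hold, both experiments give the same answer and continue identically.

Otherwise put $E=R_Z+X_\tau$. In $H_j$ the answer is uniform on the affine space $\mathcal W$ of rows with prescribed values on $E$. This space depends only on $(Z,\tau,g)$. In $H_{j+1}$ it is uniform on an affine subspace $\mathcal W_\omega$, where the values on $R^\omega+E$ are prescribed. All later products are answered at levels below $t$, whose partial matrices are constant on $Z$. So, given $(Z,\tau,g)$, the acceptance probability is the same function of this answer in both experiments.

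Fix $(Z,\tau,g)$, and let $\nu_\omega$ be the probability of $(\omega,\tau)$ for the $\omega$ under consideration. Put
$$\nu=\sum_\omega\nu_\omega,\qquad \nu^*=\max_{x\notin R_Z}\ \sum_{\omega:\,x\in R_\omega}\nu_\omega .$$
Let $f_\omega$ be the density of the uniform law on $\mathcal W_\omega$ relative to that on $\mathcal W$. With expectations over $\mathcal W$,
$$\mathbf E f_\omega=1,\qquad \mathbf E f_\omega f_{\omega'}\le\big|\big((R^\omega+E)\cap(R^{\omega'}+E)\big)/E\big| .$$
Every nonzero class in this quotient has a representative in $R_\omega$ that belongs to $(R^{\omega'}+E)\setminus E$. The latter set has at most $q^{P+Q}$ elements, none of them in $R_Z$. Therefore
$$\mathbf E\Big(\sum_\omega\nu_\omega(f_\omega-1)\Big)^2\le q^{P+Q}\nu\nu^* .$$
So this triple contributes at most $\sqrt{q^{P+Q}\nu\nu^*}$ to the difference of acceptance probabilities.

A right product is symmetric in the two-sided case. In the one-sided case it contributes nothing. Indeed, by tameness its answer is either forced in both experiments, or is uniform in both subject only to the earlier left products.

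Over all triples, $\sum\nu\le1$. Also $\sum\nu^*\le T\varepsilon$, by considering at each level the guesser that names a maximizing vector. By Cauchy–Schwarz, their total contribution is at most $\sqrt{Tq^{P+Q}\varepsilon}$.

*Conclusion.* We sum over the $Q$ steps and the two choices of $D$, and use $T\le2Q\le q^P$. The difference is at most
$$2Q\Big(QTq^Q\varepsilon+\sqrt{Tq^{P+Q}\varepsilon}\Big)\le q^{4P}\varepsilon+\sqrt{q^{5P}\varepsilon}\le2^{-10}+2^{-5}<\tfrac1{16}.\qquad∎$$

## 5 An $n\delta/Q$ lower bound for plain Provers

**Theorem 1.** *Over any finite field, every $(S,Q)$-protocol for the sequence with a plain Prover satisfies*
$$S\ \ge\ \Big\lfloor\frac{m-1}Q\Big\rfloor\,(n-17m)\qquad\text{for all }1\le m\le\delta .$$
*For the power, the same bound holds with $m=\delta$.*

Put $k=\lfloor(m-1)/Q\rfloor$ and suppose that $S<k(n-17m)$. Then $k\ge1$, $Q<m$ and $n>17m$. We build a one-sided layering that contradicts Lemma 3 with $P=m$.

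### 5.1 The hard matrices

Let $M=\mathbb F[z]/(z^m)$. Let $\overline\Omega$ be the set of linear maps $v:M\to\mathbb F^n$ with $v(1)=V$. Let $\Omega$ consist of the injective ones, with the uniform law. A union bound over $M$ gives $|\Omega|\ge|\overline\Omega|/2$.

For $v\in\Omega$ and a subspace $N\subseteq M$, put
$$\Lambda^N(v)=\{A:\ Av(p)=v(zp)\text{ for all }p\in N\}.$$
We take $\Lambda(v)=\Lambda^M(v)$, so that $R_v=v(M)$ and $L_v=0$. Every $A\in\Lambda(v)$ has iterates $V_i=v(z^i)$ for all $i\ge0$. As the Prover is plain, $\sigma$ depends only on $v$.

A *box* is a nonempty subset $B\subseteq\overline\Omega$ obtained by prescribing two kinds of data. These are the *columns* $v(p)$, for $p$ in a subspace $C\ni1$ of $M$, and the *rows* $y^Tv$, for $y$ in a subspace $\Gamma\subseteq\mathbb F^n$. If $v$ is uniform in $B$ and $p\notin C$, then $v(p)$ is uniform in an affine space of dimension $n-\dim\Gamma$.

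### 5.2 Construction of the levels

Put $\theta=8m+10$. We build a forest of nodes $(Z^\sharp,B)$, where $B$ is a box and $Z^\sharp\subseteq B\cap\Omega$. The roots have level 1. They are the classes of $\Omega$ according to $\sigma$, each with the box $\overline\Omega$. A node of level $t$, whose box has spaces $C,\Gamma$, is processed as follows.

1. Start with $Z=Z^\sharp$. Look for a box $B'\subseteq B$ obtained by prescribing at most $2Q$ more rows, an element $p\notin C$ and a vector $w$ such that
$$|\{v\in Z\cap B':v(p)=w\}|>q^{-\theta}\,|Z^\sharp|\,\frac{|B'|}{|B|}.\tag{2}$$
Remove this set from $Z$ and make it a child of level $t$, with box $B''=\{v\in B':v(p)=w\}$. We call this edge a *guess*. Repeat until (2) has no solution.
2. The remaining set $Z$ is a cell of level $t$, with $R_Z=v(C)$ and $L_Z=0$.
3. If $t<Q$, partition $Z$ according to the restriction of $v$ to $C+zC$. Each part, with the corresponding sub-box of $B$, is a child of level $t+1$.

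A node reached by $k$ guesses is not processed, and its elements are discarded. All other elements are kept, and the layering uses the intersections of the cells with the kept set. Every box considered has $\dim\Gamma\le2Qk\le2m$.

For a kept $v$, at most $k-1$ elements $p$ were guessed. The space $C$ of its last cell is contained in the span of the $z^ip$, where $i<Q$ and $p$ is either $1$ or a guessed element. Hence $\dim C\le kQ<m$. Choose a hyperplane $N\supseteq C$ of $M$ and put $\Lambda'(v)=\Lambda^N(v)$.

Some $z^i$ with $i<m$ lies outside $N$, so $a(\Lambda')<m\le\delta$. Also $b(\Lambda')=0$. Lemma 2 now gives condition 3 of Definition 2. Conditions 1 and 2 hold by construction.

**Lemma 4.** *A uniform $v\in\Omega$ is discarded with probability at most $1/4$.*

*Proof.* Put $h=n-2m-\theta$. In a guess, $|B''|\le q^{-(n-2m)}|B'|$. The sets removed from one node are disjoint, so (2) gives $\sum|B'|\le q^\theta|B|$. Hence $\sum|B''|\le q^{-h}|B|$. In step 3, the boxes of the children are disjoint subsets of $B$.

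There are at most $q^S$ roots, and at most $2^{k+Q-1}$ ways to distribute $k$ guesses among $Q$ levels. So the discarded fraction of $\Omega$ is at most
$$2^{k+Q}q^{S-kh}\le2^{k+Q}q^{-k(7m-10)}\le\tfrac14 .$$
The last step uses $m\ge2$, which gives $k(7m-11)\ge m+1\ge Q+2$. ∎

### 5.3 Left products only reveal rows

The left products impose up to $Qm$ equations on $v$, which may be far more than $n$. We therefore cannot treat them as arbitrary information about $v$. We use the fact that they only involve $2Q$ of its rows.

**Lemma 5.** *The layering is $q^{-5m-10}$-hiding.*

*Proof.* Fix the data of Definition 3 and a guesser, which we may take to be deterministic. For every kept $v$, we have $D(v)=\Lambda^N(v)$ for one of at most $q^m$ subspaces $N$ of codimension at most one. We bound the probability of winning for each fixed $N$, and add the bounds.

Fix a cell $Z$ of level $t$, left over from the node $(Z^\sharp,B)$ with column space $C$. Let $C^-$ be the column space of the level $t-1$ cell containing it, with $C^-=0$ if $t=1$. Then $C^-+zC^-\subseteq C$. We run the checker on the string $\sigma$ of this cell. For any injective $v\in B$, a transcript $\tau$ of its first $j$ products has probability
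$$\Pr[\tau\mid v]=|\Lambda^N(v)\cap\tau|\,/\,|\Lambda^N(v)| .$$

Call $v\in B$ *regular for $\tau$* if it is injective and $v(M)\cap X_\tau\subseteq v(C^-)$. The guesser can only win on such pairs. Partition $B$ into boxes $B'$ by prescribing the rows given by the left queries of $\tau$, their answers, and the next query if it is a left one. These are at most $2Q$ rows. We make three observations.

(a) *The form $g$, and hence the guessed vector $w$, is constant on $B'$.* For a left query $y$, the form sends $v(p)$ to $y^Tv(zp)$, for $p\in C$. For a right query it is trivial.

(b) *The probability $\Pr[\tau\mid v]$ has one value $\pi(\tau,B')$ for all regular $v\in B'$.* For such $v$,
$$v(N)\cap X_\tau=v(N\cap C^-)\cap X_\tau,$$
and this space does not depend on $v$. The partial matrices $\Lambda^N(v)$ and $\tau$ meet exactly when two conditions hold. First, they agree on this space, which depends only on the columns in $C$. Second, $u^Tv(p)=y^Tv(zp)$ for every $p\in N$ and every left product $y^TA=u^T$ of $\tau$, which depends only on the prescribed rows. When they meet, the probability depends only on dimensions, and these are constant.

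(c) *If $B'$ has a regular element, then at least half of its elements are regular.* The conditions on the restriction of $v$ to $C$ then hold throughout $B'$. It remains to have $v(p)\notin X_\tau$ for all $p\notin C$. This fails with probability at most $q^{m+Q-(n-2m)}\le1/2$.

Set $\pi(\tau,B')=0$ if $B'$ has no regular element. By (b) and (c),
$$\sum_{\tau,B'}\pi(\tau,B')\,|B'|\le2\sum_{v\in B\cap\Omega}\ \sum_\tau\Pr[\tau\mid v]\le2|B| .$$
A win requires $v(p)=w$ for one of at most $q^m$ elements $p\notin C$. Since (2) has no solution in $Z$, observation (a) shows that this cell contributes at most
$$\frac{q^m}{|\Omega|}\sum_{\tau,B'}\pi(\tau,B')\,q^{-\theta}|Z^\sharp|\frac{|B'|}{|B|}\le2q^{m-\theta}\frac{|Z^\sharp|}{|\Omega|}.$$
Each $v$ belongs to at most $k$ processed nodes of level $t$. Summing over the cells and over $N$ gives $2kq^{2m-\theta}\le q^{3m-\theta}=q^{-5m-10}$. ∎

Lemmas 4 and 5 contradict Lemma 3. This proves Theorem 1.

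## 6 Arbitrary Provers with few products

Peggy might prepare the verification by applying $A$ or $A^T$ to other vectors, such as nonlinear functions of the iterates. We now allow this.

**Theorem 2.** *Over any finite field, consider an $(S,Q)$-protocol for the sequence or the power. If the honest Prover makes at most $P$ products in the first phase, of any kind, and $P\ge\delta$, then*
$$S\ \ge\ \Big(\frac{\delta}{2Q}-2\Big)n-28P^2Q .$$

### 6.1 Computing the iterates in few batches

Let $0=R_0\subseteq\dots\subseteq R_T$. Suppose that $A$ is applied in $T$ batches, where batch $t$ extends a basis of $R_{t-1}$ to one of $R_t$. Call a product of batch $t$ a *coincidence* if its answer lies in the span of $R_t$ and of all earlier answers to right products.

**Lemma 6.** *If $V,AV,\dots,A^{a-1}V$ are independent and lie in $R_T$, and there are $c$ coincidences, then $a\le T(1+c)$.*

*Proof.* The number $c_t$ of coincidences in batch $t$ is the dimension of the kernel of the map
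$$R_t/R_{t-1}\longrightarrow\mathbb F^n/(R_t+AR_{t-1})$$
induced by $A$. Define
$$K_t=\{p\in\mathbb F[z]:\deg p<a,\ p(A)V\in R_t\},\qquad N_t=\{p\in K_t:zp\in K_t\}.$$
Put $d_t=\dim K_t-\dim K_{t-1}$ and $e_t=\dim K_t-\dim N_t$. Then $K_0=0$, $\sum_td_t=a$ and $e_T\le1$.

The map $p\mapsto p(A)V$ embeds $N_t/(N_t\cap K_{t-1})$ in the kernel above. So
$$\dim N_t\le c_t+\dim(N_t\cap K_{t-1}),$$
which gives $d_t\le e_t+c_t$. Multiplication by $z$ embeds $(N_t\cap K_{t-1})/N_{t-1}$ in $K_t/K_{t-1}$. With the same inequality, this gives $e_{t-1}\le e_t+c_t$. Hence $d_t\le1+\sum_{i\ge t}c_i\le1+c$ for every $t$. ∎

### 6.2 Proof of Theorem 2

Suppose that the bound fails. Put $T=2Q$, $k=\lceil\delta/T\rceil-2$ and $\theta=PQ+7P+10$. Then $1\le k\le P$, $Q\le P$ and $n>28P$.

Take $\Omega=\mathbb F^{n\times n}$ with the uniform law and $A_\omega=\omega$. Let $\Lambda(\omega)$ be Peggy's first-phase transcript on $\omega$. These sets partition $\Omega$, so $A$ is uniform.

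*The levels.* A node is now a set $Z^\sharp$ with two spaces $R,L$, contained in $R_\omega,L_\omega$ for all its elements. The roots are the classes of $\sigma$, with zero spaces.

To process a node of level $t$, start with $Z=Z^\sharp$. Suppose that some $x\notin R$ belongs to $R_\omega$ for more than $q^{-\theta}|Z^\sharp|$ elements $\omega\in Z$. Remove these elements and make them a child of level $t$, with spaces $R+\mathbb Fx$ and $L$. This is a guess, and left guesses are defined symmetrically. When no guess remains, $Z$ is a cell with spaces $R,L$. If $t<T$, its classes according to $\Lambda_t$ are the children of level $t+1$, with the same spaces.

A node has fewer than $q^\theta$ guesses leaving it, and a path contains at most $P$ guesses. Put $\Lambda'=\Lambda_T$, and keep $\omega$ if $a(\Lambda')+b(\Lambda')<\delta$. By Lemma 2 this is a two-sided layering.

*It is hiding.* Fix a cell $Z$ of level $t$. Let $\pi(\tau)$ be the probability of $\tau$ when $A$ is uniform in $\Lambda_{t-1}$, which is constant on $Z$. A partial matrix with spaces $R,L$ that meets $\tau$ gives it probability
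$$q^{-\xi(n-\dim L)-\eta(n-\dim R)+\xi\eta},\qquad \xi=\dim\frac{X_\tau}{X_\tau\cap R},\quad \eta=\dim\frac{Y_\tau}{Y_\tau\cap L}.$$
If $(\omega,\tau)$ is tame and $\alpha(\tau)<t$, then $\xi$ and $\eta$ are the same for $D(\omega)$ and for $\Lambda_{t-1}\supseteq D(\omega)$. Hence $\Pr[\tau\mid\omega]\le q^{PQ}\pi(\tau)$.

The form $g$ takes at most $q^P$ values. Each named vector is correct for at most $q^{-\theta}|Z^\sharp|$ elements of $Z$. Each $\omega$ lies in at most $P+1$ nodes of level $t$. So a guesser wins with probability at most $(P+1)q^{PQ+P-\theta}\le q^{-5P-10}$.

*Few elements are discarded.* The first $\delta+1$ right iterates are independent, and so are the first $\delta+1$ left ones, except with probability at most $2q^{\delta+1-n}\le1/8$. Consider a discarded $\omega$ with both independence properties. By Lemma 6 and its transpose, its spaces $R_t,L_t$ produce at least $k$ coincidences in total.

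The *address* of $\omega$ consists of $\sigma(\omega)$, the order of guesses and level changes on its path, and the index of each guess among those leaving its node. There are at most $q^S2^{P+T}q^{\theta P}$ addresses.

A fixed address defines an algorithm with $T$ batches and at most $P$ products. It follows the guesses to a cell and applies the black box to the new basis vectors of that cell's spaces. The answers identify the node of the next level. It stops if the required node or cell does not exist. On a matrix with this address, it reproduces the spaces $R_t,L_t$.

Run this algorithm on a uniform matrix. Given the past, each answer is uniform in an affine space of dimension at least $n-P$. A coincidence requires it to lie in a known space of dimension at most $2P$. So $k$ coincidences occur with probability at most $2^Pq^{-k(n-3P)}$.

Summing over the addresses, and using $S<kn-28P^2Q$, the probability of being discarded is at most
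$$\tfrac18+q^{S+\theta P+4P-k(n-3P)}\le\tfrac18+q^{-3}\le\tfrac14 .$$
This contradicts Lemma 3. ∎

## 7 Application to the known certificates

### 7.1 The leading constant

**Corollary 1.** *Let $Q=o(\delta)$ and $\delta=o(n)$. With a plain Prover, the least $S$ for the sequence or the power is $(1+o(1))\,n\delta/Q$. With any Prover limited to $P$ first-phase products, where $\delta\le P=o(n^{1/3})$, it is at least $(\frac12-o(1))\,n\delta/Q$.*

*Proof.* Combine Lemma 1 with Theorem 1 for $m=\delta$. For the second claim, use Theorem 2 and $P^2Q^2/\delta\le P^3=o(n)$. ∎

### 7.2 Wiedemann's full sequence

**Corollary 2.** *For the sequence with $\delta=2n$, every $(S,Q)$-protocol with a plain Prover has $SQ\ge\frac n4(\lfloor n/34\rfloor-1)$. In particular, for such protocols:*

1. *If a product is charged $\mu$, the size of a non-interactive certificate plus the cost of Victor's products is $\Omega(n\sqrt\mu)$.*
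2. *If $S=O(n^{1+1/\ell})$ and Victor makes $o(n^{1-1/\ell})$ products, then Peggy needs $\Omega(n^{1-1/\ell})$ additional products.*
3. *If $S=O(n)$ and Victor makes $o(n)$ products, then Peggy needs $\Omega(n)$ additional products.*

*Proof.* Let $m=\lfloor n/34\rfloor$. If $Q<m$, Theorem 1 gives $S\ge\frac{m-1}{2Q}\cdot\frac n2$. If $Q\ge m$, use $S\ge2n+1$, which holds because $\sigma$ contains the claim. Item 1 follows from $S+\mu Q\ge2\sqrt{\mu SQ}$. The other two are immediate. ∎

The three items match, respectively, the cost of the checkpoint certificate of [4, §3], the Prover overheads of the recursive certificates of [4, §4], and the constant factor overhead of [4, §5].

### 7.3 Scope of the bounds

The bounds concern black boxes. The hard matrices are dense, so we do not exclude a better certificate that inspects the entries of a sparse matrix. They also concern the sequence and the power, and do not exclude a certificate for the determinant or the minimal polynomial obtained by another route. In Corollary 2 the hard matrices have a Krylov space of dimension $\lfloor n/34\rfloor$, which prevents a plain Prover from learning all of $A$.

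We obtain no bound for a Prover who learns all of $A$ in the first phase. She could send the $2n-1$ coefficients of $\sum_{i,j}A_{ij}\lambda^{i+j-2}$. Over a large field, Victor checks this polynomial with one product, and it detects every rank one change of $A$ (compare [7]). The false instances of Section 5 are rank one changes of true ones, so that case requires a different argument.

## References

1. S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. EUROCRYPT 2018.
2. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
3. J.-G. Dumas. Proof-of-work certificates that can be efficiently computed in the cloud. arXiv:1806.11293, 2018.
4. J.-G. Dumas, E. Kaltofen, E. Thomé. Interactive certificate for the verification of Wiedemann's Krylov sequence: application to the certification of the determinant, the minimal and the characteristic polynomials of sparse matrices. arXiv:1507.01083, 2015.
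5. J.-G. Dumas, E. Kaltofen, E. Thomé, G. Villard. Linear time interactive certificates for the minimal polynomial and the determinant of a sparse matrix. ISSAC 2016, 199–206. arXiv:1602.00810.
6. D. Ellis, G. Kindler, N. Lifshitz. An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. STOC 2023.
7. M. A. Forbes, A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. STOC 2012.
8. C. Freitag, I. Komargodski. The cost of statistical security in proofs for repeated squaring. ITC 2023, LIPIcs 267, 4:1–4:23.
9. M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
10. R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.
11. H. Klauck. Rectangle size bounds and threshold covers in communication complexity. CCC 2003.
12. M. Mahmoody, C. Smith, D. J. Wu. Can verifiable delay functions be based on random oracles? ICALP 2020.
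13. R. Impagliazzo, L. A. Levin, M. Luby. Pseudo-random generation from one-way functions. STOC 1989.
14. X. Sun, D. P. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. arXiv:1906.05736, 2019.
15. D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
16. D. H. Wiedemann. Solving sparse linear equations over finite fields. IEEE Transactions on Information Theory 32(1):54–62, 1986.
17. R. Williams, Z. Xi. Short non-interactive proofs for time-space computations. arXiv:2612.30022, 2026.
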